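# Optimal Point Probing of Translated Polygons in a Bounded Image Is 2-NEXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A point probe asks whether an unknown object covers a chosen point. When the object is one of a list of polygons in fixed position, it is NP-complete to decide whether $h$ adaptive probes suffice to determine its concept class. We settle the complexity of this question when the object has also undergone an unknown real translation, taken from a given rectangle. If probes are confined to a rectangular image, which may crop the object, and $h$ is written in binary, the problem is complete for nondeterministic *doubly exponential* time. This holds even for telling one simple polygon with a bounded number of vertices from one rectangle. If probes may be placed anywhere in the plane, the problem is NEXPTIME-complete, even with $h$ in unary. Thus, unconditionally, neither problem can be solved in polynomial time. In the cropped case we also show that optimal probes can require doubly exponentially many bits, and that a finite sample of placements may have to be doubly exponentially large to preserve the optimum. All lower bounds concern the exact optimum.

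## 1 Introduction

A recognition system often needs to know only what kind of object it is looking at. Arkin, Goodrich, Mitchell, Mount, Piatko and Skiena [2] formalized this task as follows. A library of polygons is divided into *concept classes*, one polygon from the library is present, and we must name its class by asking whether chosen points are covered. A strategy is a binary decision tree, and its cost is its height.

In [2] every polygon has a known position. The authors note that an unknown position can be handled by listing each placement as a separate model, provided that the placements are finite in number. A part on a conveyor or a character on a page, however, has a continuum of placements. No finite tree can identify the placement, but a finite tree can often determine the class. Concept classes are therefore what makes exact recognition possible under continuous motion.

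In this paper we determine how hard it is to find the minimum height of such a tree when the motion is a translation. The hidden state is then just a choice of polygon and two real numbers. Nevertheless, the problem requires doubly exponential time in a bounded image, even for two polygons of bounded size.

The reason is that a probe has two coordinates. While one coordinate is used in a binary search for an edge of the object, the other records a real number. This number is chosen before the answer is known, and a strategy with no probes to spare can never revise it. We design polygons for which the recorded numbers must describe a very long computation.

### Main Results

The input consists of classes of polygons, a rectangle of possible translations, and an integer $h$. Let $\ell$ be its length in bits. We ask whether a decision tree of height at most $h$ exists.

- If probes may be placed anywhere in the plane, the problem is NEXPTIME-complete, whether $h$ is unary or binary. Hardness holds for two classes, one a single rectangle and the other a list of simple polygons with at most 16 vertices each (Theorem 2.3).
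- If probes are confined to a given rectangular image and $h$ is binary, the problem is 2-NEXPTIME-complete. Hardness holds when one class is a single rectangle and the other is a single simple polygon with a bounded number of edges, all horizontal, vertical or diagonal (Theorem 3.1).
- In the second setting, every algorithm needs time $2^{2^{\Omega(\ell)}}$ on infinitely many inputs. There are instances whose optimal trees need coordinates with $2^{2^{\Omega(\ell)}}$ bits. There are also instances on which a library of placements must have $2^{2^{\Omega(\ell)}}$ members to give the correct optimum (Theorem 3.2).

### Motivation

Replicating models over their placements is the natural way to apply fixed-position results to moving objects. One might hope that a fine enough grid, of exponential size, always loses nothing. Our results show that this is false for the exact optimum. They also identify a geometric feature that accounts for a whole exponential: whether the object can extend beyond the image.

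### Relation with previous work

Hyafil and Rivest [8] proved that constructing optimal decision trees is NP-complete. Arkin, Meijer, Mitchell, Rappaport and Skiena [3] studied the identification of polygons by point probes. The closest work to ours is [2], which proves NP-completeness for two classes and gives an $O(\lg k)$-approximation for $k$ polygons in fixed position. Later results on approximating the minimum height [5, 6, 10] also take an explicit list of hypotheses as input, so their decision problems lie in NP. Moshkov [12] studied decidability for decision trees over infinite sets of questions. We know of no earlier complexity classification for point probing over a continuum of placements.

Our lower bound borrows several ideas. Checking a computation by repeatedly naming a middle configuration is due to Savitch [13]. Encoding a Turing machine by a piecewise affine map of the plane goes back to Moore [11] and to Koiran, Cosnard and Garzon [9]. Fischer and Rabin [7] showed that quantified real addition can express exponentially long computations. A tight budget of points, with a continuum of covering requirements imposing inequalities among them, appears in the art gallery reduction of Abrahamsen, Adamaszek and Miltzow [1]. Our addition gadget is a classical construction in the style of von Staudt.

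The new difficulty is that a decision tree chooses the order of its own questions. It would like to learn the hidden position first and record its numbers afterwards. We force it to alternate between the two for exponentially many rounds, using a polygon of bounded size.

### Definitions and Notation

A *template* is a closed simple polygon with rational vertices and no two consecutive edges collinear. An instance has a finite set of templates, partitioned into classes, with $n$ vertices in total. It also has a closed axis-parallel rectangle $T$ of *shifts* and an *image* $W$. In the *fully visible* case $W=\mathbb R^2$. In the *cropped* case $W$ is a closed axis-parallel rectangle. Both rectangles have rational corners.

A *model* is a template $P$ together with a real shift $t\in T$, and it has the class of $P$. A probe at a real point $p\in W$ is a "Hit" if $p\in P+t$ and a "Miss" otherwise. A *decision tree* is a finite binary tree with probes at its internal nodes and classes at its leaves. It is *correct* if every model reaches a leaf bearing its class. We write $h^*$ for the minimum height of a correct tree, with $h^*=\infty$ if there is none.

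NEXPTIME and 2-NEXPTIME denote nondeterministic time $2^{\ell^{O(1)}}$ and $2^{2^{\ell^{O(1)}}}$. Completeness is under polynomial-time many-one reductions.

## 2 The Fully Visible Case

We start with two upper bounds. The first applies to both kinds of image.

**Lemma 2.1** *If there is a correct tree with $K$ nodes, then there is one of the same shape whose probes are rational points of bit length polynomial in $K$ and $\ell$. The correctness of a tree with rational probes can be checked in time polynomial in its description and $\ell$.*

**Proof.** Fix the shape and the leaf labels, and collect the probe coordinates in a vector $\mathbf p$. For each probe $p$ and each template edge, consider the line of shifts $t$ for which $p-t$ lies on the line of that edge. Add the four lines bounding $T$. These $O(Kn)$ lines have fixed normals, and their constant terms are affine in $\mathbf p$.

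The sign vector of $t$ with respect to these lines determines whether $t\in T$, and it determines every answer for every template. So correctness depends only on which sign vectors occur. It can be checked by running the tree on one shift from each face of the line arrangement.

By Helly's theorem, a sign vector occurs if and only if every three of its conditions can be satisfied together. Eliminating $t$ from three conditions leaves $O(1)$ sign conditions on affine functions of $\mathbf p$, with coefficients of polynomial length. Hence correctness, together with the requirement that the probes lie in $W$, is constant on each face of a rational hyperplane arrangement of polynomial size. Every such face contains a rational point of polynomial bit length [14]. □

The second bound says that a fully visible object is quickly classified once it has been touched.

**Lemma 2.2** *There is a polynomial $q$ with the following property. If $W=\mathbb R^2$ and $h^*<\infty$, then the models containing any given point can be classified with at most $q(\ell)$ probes.*

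**Proof.** Call $\delta>0$ *separating* if, for every two models of different classes, some disk of radius $\delta$ lies inside one and is disjoint from the other.

Since $h^*<\infty$, two such models are different sets. Each is the closure of its interior, so some disk separates them. The concentric disk of half the radius separates all nearby pairs. By compactness of $T\times T$, a separating $\delta$ exists.

The separating values are defined by a first-order formula over the reals with polynomial length, degree two and a fixed number of variables. Such a formula has a quantifier-free equivalent of polynomial length [4]. The supremum of the separating values is therefore a nonzero root of an integer polynomial with coefficients of polynomial length. So we may fix a separating $\delta\ge 2^{-\ell^{O(1)}}$.

Suppose the model contains $p$, and fix $\eta>0$. For each edge direction $w$ among the templates, consider a ray from $p$ in direction $w$. Beyond the largest template diameter, every point of the ray is a Miss. Bisection finds a Hit $p_w$ followed by a Miss at distance at most $\eta$. The last point of the model on the segment between them lies on an edge not parallel to $w$.

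Fix one direction $w_0$. The template that is present has an edge $e$ whose shifted line passes within $\eta$ of $p_{w_0}$. If $w$ is the direction of $e$, it also has an edge $e'$, not parallel to $e$, whose shifted line passes within $\eta$ of $p_w$.

The possible pairs $(e,e')$ cover the remaining models by at most $n^2$ groups. Within a group the template is fixed, and the shifts lie in two nonparallel strips of width $2\eta$. For a suitable $\eta=2^{-\ell^{O(1)}}$, the shifts in a group differ by at most $\delta$. The bisections then use polynomially many probes.

Choose a representative of each nonempty group. For every two groups of different classes, probe the center of a disk of radius $\delta$ separating their representatives. This probe hits all of one group and none of the other. After at most $n^4$ such probes, only one class remains. □

**Theorem 2.3** *In the fully visible case, deciding whether $h^*\le h$ is NEXPTIME-complete, for $h$ in unary or in binary. Hardness holds when one class is a single rectangle and the only other class consists of polygons with at most 16 vertices each.*

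For membership, take a correct tree of height at most $h$ and follow its all-Miss path. By Lemma 2.2, each subtree hanging off this path may be assumed to have height at most $q(\ell)$. The tree then has $O((h+1)2^{q(\ell)})$ nodes, so by Lemma 2.1 it can be guessed and checked in exponential time.

The rest of this section proves hardness. The tools will be used again in Section 3.

### 2.1 The Framework

We first describe an intermediate problem without polygons. A *layout problem* consists of integers $2\le M<N$, an integer $B\ge2$, and a list of rules, defined below.

There is an unknown *level* $a\in[0,1]$. A *layout probe* names a *column* $i\in\{0,\dots,N\}$ and a point $(x,y)\in\mathbb R^2$. It is a Hit if $y\le a$ and a Miss otherwise.

A sequence of probes and answers is *full* if it consists of exactly one Miss in each column $0,\dots,N$ and exactly one Hit in each column $1,\dots,M$. Its length is
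$$h=N+M+1.$$
We write $p_i^+=(x_i^+,y_i^+)$ for the Miss in column $i$, which lies above the level. We write $p_i^-=(x_i^-,y_i^-)$ for the Hit.

For $\kappa\in\{-1,0,1\}$ put $\varphi_\kappa(x,y)=x+\kappa y$. A *rule* has one of the forms
$$\varphi_\kappa(p^{\pm}_{j+d})\le\gamma+\varphi_\kappa(p^{\pm}_{j+d'})\qquad\text{for all } j\in J,$$
$$\varphi_\kappa(p^{+}_{j+d})\le\gamma+\max\{\varphi_\kappa(p^{+}_{j+d'}),\ \varphi_\kappa(p^{+}_{j+d''})\}\qquad\text{for all } j\in J.$$
In the first form the two signs are specified separately, and at least one is $+$. The set $J$ is a nonempty interval of integers, given by its endpoints, and $\gamma$ is rational with $|\gamma|\le B$. The integer offsets in a rule differ pairwise by at least 2. Every column mentioned lies in $1,\dots,N-1$, and in $1,\dots,M$ if its sign is $-$.

A full sequence is *legal* if it obeys every rule. It is *small* if all coordinates have absolute value at most $B$ and $x_0^+=x_N^+=0$. A *solution* is a tree of layout probes in which the path of every level $a\in[0,1]$ is legal. The solution is *small* if all these paths are small.

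Rules can perform arithmetic. A *row program* has finitely many real *registers*, each with a value in each *row* $1,\dots,M$. Three registers, $e$, $\mathit{lo}$ and $\mathit{hi}$, are its inputs. The program imposes finitely many conditions, each on an interval of rows. A condition is an AND/OR combination of non-strict linear inequalities in the registers of the current row and, after row 1, the previous row. Coefficients are integers and constant terms are rational.

**Lemma 2.4** *Fix a row program, allowing only $M$, the row intervals and the constant terms to vary, with the constant terms bounded. One can construct in polynomial time a layout problem with $N=O(M)$, $B=O(1)$ and $O(1)$ rules, having the following properties.*

*(a) In a legal sequence, $x_j^+=x_j^-$ for $1\le j\le M$. If $x_j$ denotes this common value, the inputs*
$$e(j)=x_j-x_1,\qquad \mathit{lo}(j)=y_j^--y_1^+,\qquad \mathit{hi}(j)=y_j^+-y_1^+ \tag{1}$$
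*extend to register values satisfying the program.*

*(b) Let $p_j^\pm\in[-2,2]^2$, $1\le j\le M$, satisfy $x_j^+=x_j^-$. If the inputs (1) extend to values in $[-2,2]$ satisfying the program, then Misses with $y>1$ can be added in the other columns to give a small legal sequence.*

**Proof.** Divide the columns into *tracks* $0,\dots,r$, where row $j$ of track $c$ is column $c(M+1)+j$. Put $N=(r+1)(M+1)$. Track 0 holds the points $p_j^\pm$. Every other track holds one point per row, namely its Miss.

Each rule will relate equal or consecutive rows of distinct tracks, so its offsets differ by at least $M\ge2$. If we need to mention a track twice in one rule, we first copy it to a new track. An equation is a pair of rules. Equality of two points is expressed by equality of $\varphi_0$ and of $\varphi_1$.

*The origin.* Require one track to hold the same point $o$ in all rows, with $o=p_1^++(0,C)$ for a constant $C$ chosen below. For the rest of the construction, points outside track 0 are written in coordinates relative to $o$. A register is represented by a track, and its value is the relative $x$-coordinate. The track of $o$ is a register with value 0.

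*Comparisons.* Rules with $\kappa=0$ directly express
$$z(j)\le z'(j)+\gamma,\qquad z(j)\le\max\{z'(j),z''(j)\},\qquad z(j)=z'(j-1).$$
In particular they define constants, and they define $z=\max\{z',z''\}$.

*Addition.* To impose $z=u+v$, use three new tracks $H_1,H_2,H_3$:

- The equations $\varphi_0(H_1)=u$ and $\varphi_{-1}(H_1)=0$ force $H_1=(u,u)$.
- The equations $\varphi_0(H_2)=v$ and $\varphi_1(H_2)=0$ force $H_2=(v,-v)$.
- The equations $\varphi_1(H_3)=\varphi_1(H_1)$ and $\varphi_{-1}(H_3)=\varphi_{-1}(H_2)$ force $H_3=(u+v,u-v)$.

Finally require $\varphi_0(H_3)=z$. Each equation compares the same $\varphi_\kappa$ on two tracks, as a rule must.

Addition gives subtraction, integer multiples and negation, and hence also minima. Each condition of the program is equivalent to $F\le0$, where $F$ is built from linear forms by using $\max$ for AND and $\min$ for OR. We give each intermediate value of $F$ its own register.

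*Inputs.* Require the point in row $j$ of track $e$ to have the same absolute $x$-coordinate as both $p_j^+$ and $p_j^-$. This gives $x_j^+=x_j^-$ and the first equation of (1).

For each sign, introduce a track $K^\pm$. Require its point to have the same $\varphi_{-1}$ as $o$, and to have absolute $\varphi_1$ equal to $\varphi_1(p_j^\pm)+C$. Relative to $o$, this point is $(t,t)$ with
$$2t=e(j)+y_j^\pm-y_1^+.$$
So $\mathit{hi}$ and $\mathit{lo}$ can be computed as $2t-e$. This uses $O(1)$ tracks and rules, and proves (a).

For (b), place the origin and the helper points as calculated, and place every other register of value $z$ at $o+(z,0)$. Put all remaining Misses at the absolute point $(0,2)$. All register values, including constants and intermediate values, are bounded by a constant $C_0$ that does not depend on $C$. So every register or helper point is within $2C_0$ of $o$ in each coordinate. Take $C_0$ integral, $C=2C_0+4$ and $B=2C$. Then the added points have $y\ge2$, and the sequence is small and legal. □

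### 2.2 The "Probe-and-Commit" Strategy

We use nondeterministic Turing machines with one two-way infinite tape, which accept by reaching a fixed state with the tape blank. This convention changes running times only polynomially.

**Lemma 2.5** *Fix such a machine. Given an input word $\omega$ and an integer $R\ge1$ in binary, one can construct in polynomial time a layout problem with $M=2R+1$, $N=O(R)$, $B=O(1)$ and $O(1)$ rules, whose constants $\gamma$ have $O(|\omega|+1)$ bits, such that:*

*(a) if the machine accepts $\omega$ within $2^R$ steps, there is a small solution;*

*(b) if there is a solution, the machine accepts $\omega$.*

**Proof.** *Configurations.* Number the tape symbols and states together as $0,\dots,m-1$, with 0 for the blank, and let $b=2m$. The *code* of a finite or eventually blank word $u$ is
$$\langle u\rangle=\sum_{i\ge1}2u_i\,b^{-i}\in[0,1).$$
For distinct words $\alpha$ of the same length, the numbers $b^{|\alpha|}\langle\alpha\rangle$ are distinct even integers. Hence $u$ begins with $\alpha$ exactly when
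$$0\le b^{|\alpha|}(\langle u\rangle-\langle\alpha\rangle)\le1,$$
and in that case the middle expression is the code of the rest of $u$.

A configuration is a pair of eventually blank words. The first is the state followed by the tape to the left of the head, read leftwards. The second is the remaining tape, read rightwards. Their codes form a point of $[0,1)^2$.

The moves of the machine are finitely many replacements of a pair of prefixes $(\alpha_1,\alpha_2)$ by a pair $(\beta_1,\beta_2)$. We include the idle move, in which all four words are empty. For $A,Z\in\mathbb R^2$, let $\mathrm{Step}(A,Z)$ say that for some replacement,
$$0\le b^{|\alpha_i|}(A_i-\langle\alpha_i\rangle)=b^{|\beta_i|}(Z_i-\langle\beta_i\rangle)\le1\qquad(i=1,2).$$
If $A$ codes a configuration, then $\mathrm{Step}(A,Z)$ holds exactly when $Z$ codes the same configuration or a successor. Let $c_{\rm in}$ and $c_{\rm acc}$ code the initial and accepting configurations.

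*The program.* Besides the inputs, we use registers $w,g,\varepsilon,\pi$ and two pairs of registers $A,Z$. A prime denotes the previous row.

- In row 1: $w=1/2$, $g=1/8$, $\pi=1$, $A=c_{\rm in}$ and $Z=c_{\rm acc}$.
- In every row: $\mathit{hi}-\mathit{lo}=w+\varepsilon$.
- In rows $2,\dots,M$: $2w=w'$, $8g=g'$, $\varepsilon=\varepsilon'$, $\pi+\pi'=1$, and one of the following holds:
  1. $\pi=0$, $A=A'$, $Z=Z'$;
  2. $\pi=1$, $2(\mathit{lo}-\mathit{lo}')\le w$, $A=A'$, $Z=(e',e)$;
  3. $\pi=1$, $2(\mathit{lo}-\mathit{lo}')\ge w$, $A=(e',e)$, $Z=Z'$.
- In row $M$: $\varepsilon=g$ and $\mathrm{Step}(A,Z)$.

Apply Lemma 2.4 to this program. Every legal sequence satisfies
$$y_j^+-y_j^-=2^{-j}+\varepsilon\qquad(1\le j\le M),\qquad \varepsilon=8^{-M}. \tag{2}$$
Since $M\ge3$, we have $(M+1)\varepsilon<2^{-M-1}$. The slack $\varepsilon$ is there to accommodate the endpoint $a=1$.

*Proof of (a).* Let $c_0,\dots,c_{2^R}$ code an accepting computation, padded with idle moves. We run a binary search for $a$, using column $j$ at step $j$.

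At step $j$, probe at the midpoint $y$ of the current interval. After a Hit, probe the same column at height $y+2^{-j}+\varepsilon$, which must be a Miss. After a Miss, probe at height $y-2^{-j}-\varepsilon$, which must be a Hit. Both probes have the same coordinate $x_j$, chosen as follows.

Put $x_1=0$. Maintain a portion of the computation, initially all of it. In round $i=1,\dots,R$, let $(x_{2i},x_{2i+1})$ be the middle configuration of the current portion. Keep the second half if the first probe in column $2i+1$ is a Hit, and the first half otherwise.

Let $A$ and $Z$ hold the two ends of the current portion. For $j\ge2$, a Hit at the midpoint gives $y_j^--y_{j-1}^-\ge2^{-j}$, and a Miss gives $y_j^--y_{j-1}^-\le0$. So the appropriate alternative holds in each row. After $R$ rounds the portion is a single move, so $\mathrm{Step}(A,Z)$ holds. Lemma 2.4(b) supplies the remaining probes, which are Misses for every level.

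*Proof of (b).* Take any solution, and consider only levels in $[0,1)$. The levels reaching a node form a half-open interval. Call a probe *branching* if both of its answers occur for these levels.

A branching probe must be the first probe in its column, since otherwise one of its answers would repeat a Hit or a Miss in that column. Since it can be a Hit, its column $i$ lies in $1,\dots,M$. By (2), it splits the current interval into two parts, each of length at most $2^{-i}+\varepsilon$.

We claim that for $j=1,\dots,M$, every such path has a $j$th branching probe, that this probe is in column $j$, and that both resulting intervals have length at least $2^{-j}-j\varepsilon$.

Suppose this holds below $j$, and let $I$ be the interval after $j-1$ branching probes. Then
$$|I|\ge2^{1-j}-(j-1)\varepsilon>2^{-j}+2\varepsilon.$$
If no branching probe followed, all of $I$ would reach one leaf and lie in $[y_j^-,y_j^+)$, contradicting (2). The next branching probe cannot be in a column below $j$, because those columns have been used. It cannot be in a column above $j$, because its two parts would have total length at most $2^{-j}+2\varepsilon$. So it is in column $j$, and each part has length at least $|I|-2^{-j}-\varepsilon\ge 2^{-j}-j\varepsilon$. This proves the claim.

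Next we check that the program reads the answers correctly. Let $j\ge2$ and let $I$ be as above. By (2), both heights in column $j-1$ are determined by its branching probe and the answer to that probe. Hence $I\subseteq[y_{j-1}^-,y_{j-1}^+)$, and
$$0\le\min I-y_{j-1}^-\le j\varepsilon.$$
If the $j$th branching probe is a Hit, then $y_j^-\ge\min I+2^{-j}-j\varepsilon$, so $y_j^--y_{j-1}^->2^{-j-1}$. If it is a Miss, then $y_j^-\le\min I$, so $y_j^--y_{j-1}^-<2^{-j-1}$. Thus in an odd row, a Hit forces alternative 3 and a Miss forces alternative 2.

It follows that the values $A,Z$ in row $2i+1$ are determined by the first $2i+1$ branching probes and their answers. We show, by downward induction on $i$, that they are joined by a chain of $2^{R-i}$ Step relations.

For $i=R$ this is the condition in row $M$. For $i<R$, follow either answer of branching probe $2i+2$ and continue to branching probe $2i+3$. The point
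$$c=(x_{2i+2}-x_1,\ x_{2i+3}-x_1) \tag{3}$$
is now fixed, and both answers are still possible. They lead to the pairs $(A,c)$ and $(c,Z)$. Joining the two chains completes the induction.

For $i=0$ we obtain a chain from $c_{\rm in}$ to $c_{\rm acc}$. Reading it from the start, each point codes a configuration reachable from the initial one. So the machine accepts. □

### 2.3 From Rules to Polygons

Given a layout problem, put
$$V=B+2,\qquad L=200NV.$$
The layout probe $(x,y)$ in column $i$ is represented by the point $(iL+x,y)$. We use $(X,Y)$ for coordinates on an unshifted template.

Our polygons are obtained from the horizontal *slab* $-V-3\le Y\le0$. A *region* is a closed trapezoid spanning the strip $|Y|\le V+2$. A *tooth* on a region $G$ adds $G\cap\{0\le Y\le V+1\}$ to the slab. A *notch* on $G$ removes $G\cap\{Y\le0\}$, after which we take the closure.

Suppose the regions are disjoint and the modified slab is shifted by $(s,a)$, with $0\le a\le1$. A probe with $|y|\le V$ is a Hit if it lies in the shifted region of a tooth. It is a Miss if it lies in the interior of the shifted region of a notch. Otherwise it is a Hit exactly when $y\le a$.

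The *pattern* of a rule has one region for each of its terms. The term on the left, with offset $d$, has the region
$$X\ge dL-3L/4,\qquad X+\kappa Y\le dL+\gamma.$$
A term on the right, with offset $d'$, has the region
$$X+\kappa Y\ge d'L,\qquad X\le d'L+3L/4.$$
A term with sign $+$ gets a tooth, and a term with sign $-$ gets a notch. Each region has width more than $L/2$ at every height, and lies within horizontal distance $3L/4$ of its offset times $L$. The regions are therefore disjoint.

**Lemma 2.6** *Consider a full sequence whose probes satisfy $|x|\le L/100$ and $|y|\le V$. Fix a rule and some $j\in J$, and let $S$ be the slab carrying the pattern of the rule.*

*(a) If the rule holds at $j$, then $S+(jL+\sigma,a)$ contradicts the sequence for every $|\sigma|\le L/2$ and every $a\in[0,1]$.*

*(b) If the rule fails at $j$ and the answers are those of a level $a$, then $S+(jL+\sigma,a)$ agrees with the sequence for some $|\sigma|\le L/40$.*

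**Proof.** Put $\theta=\sigma+\kappa a$. When $|\sigma|\le L/2$, the probe named by each term strictly satisfies the inequality involving $3L/4$ for its shifted region. So the left probe $p$ is in its region exactly when $\varphi_\kappa(p)\le\theta+\gamma$. A right probe $p'$ is in its region exactly when $\varphi_\kappa(p')\ge\theta$. Strict inequalities describe the interiors.

For (a), suppose the shifted slab agrees with the sequence. Then $\varphi_\kappa(p)\ge\theta+\gamma$, and $\varphi_\kappa(p')\le\theta$ for each right probe. The inequality is strict for every term with sign $+$. In either form of rule this gives $\varphi_\kappa(p)>\gamma+\max\varphi_\kappa(p')$, a contradiction.

For (b), choose $\theta$ strictly between $\max\varphi_\kappa(p')$ and $\varphi_\kappa(p)-\gamma$, and put $\sigma=\theta-\kappa a$. Then
$$|\sigma|\le L/100+2V+1\le L/40.$$
Each named probe is outside its region. No region reaches a probe in another column, since $3L/4+L/40+L/100<L$. A tooth may contain the Hit in its own column, and a notch may contain the Miss, but neither changes that answer. So all answers are preserved. □

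**Proof of hardness in Theorem 2.3.** For a language in NEXPTIME, apply Lemma 2.5 with $R$ polynomial in $|\omega|$. Then $N$ and $h=N+M+1$ are polynomial. Let
$$Q=[-L,(N+1)L]\times[-V-3,0],\qquad T=[-L/40,L/40]\times[0,1],$$
and put $\rho=L/40+V$. The blue class consists of $Q$. The red class contains:

- for each $0\le i\le N$, the union of $Q$ and $[iL-\rho,iL+\rho]\times[0,B]$;
- for each $1\le i\le M$, the closure of $Q$ minus $[iL-\rho,iL+\rho]\times[-V,0]$;
- for each rule and each $j\in J$, the rectangle $Q$ carrying the rule's pattern moved right by $jL$.

These are polynomially many simple polygons, each with at most 16 vertices. Their left and right ends will not affect any probe considered below, apart from the initial comparison of models having the same shift.

Suppose there is a small solution. Label the ends of its level paths blue, and send every answer that no level produces to a red leaf. A blue model with shift $(s,a)$ follows the path of level $a$. A red model of the first kind covers the Miss in its column, and one of the second kind omits the Hit. A red model of the third kind contradicts every level path by Lemma 2.6(a). The tree is correct, so $h^*\le h$.

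Conversely, take a correct tree of height at most $h$ and consider the path of $Q+(0,a)$. At the same shift, the $h$ red templates of the first two kinds differ from this model in $h$ pairwise disjoint boxes. The path must contain one probe in each box, and so it contains no others. Thus it is full, its answers are those of level $a$, and $|y|\le V$ for each probe.

Now shift the same red templates by $(\pm L/40,a)$. Each must still contradict the path, and only the probe in its original box can show this. That probe therefore satisfies $|x\mp L/40|\le\rho$ for both signs, so $|x|\le V\le L/100$.

By Lemma 2.6(b), the path obeys every rule, since otherwise a red model would follow it. Hence the paths of the models $Q+(0,a)$ form a solution. By Lemma 2.5, $h^*\le h$ if and only if $\omega$ is accepted. □

## 3 The Cropped Case

The preceding reduction needs a template for each column, so it can force only polynomially many rounds. Lemma 2.2 explains this limit: after one Hit, the prober can locate the object by finding its edges. In a bounded image, the ends of the object can be kept out of sight. A single pattern can then slide past exponentially many columns.

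**Theorem 3.1** *In the cropped case, deciding whether $h^*\le h$ is 2-NEXPTIME-complete for $h$ in binary, and NEXPTIME-complete for $h$ in unary. There is a constant $n_0$ such that both hardness results hold with just two templates: a rectangle, and a simple polygon with at most $n_0$ vertices whose edges are horizontal, vertical or of slope $\pm1$. All input coordinates may be taken to be integers.*

**Proof.** A tree of height $h$ has fewer than $2^{h+1}$ nodes, so both upper bounds follow from Lemma 2.1.

For hardness, fix a machine for a 2-NEXPTIME-complete language and apply Lemma 2.5 with $R=2^{|\omega|^{O(1)}}$. For the unary version, use a NEXPTIME-complete language and polynomial $R$. Define $V,L$ as in Section 2.3, and let
$$W=[0,NL]\times[-V,V],\qquad h=N+M+1.$$

*The patterns.* We use the following patterns, each with an open interval of horizontal shifts:

- a tooth on the region $0\le X\le L+2V$, with shifts in $(-L-2V,\ NL)$;
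- a notch on the same region, with shifts in $(0,\ ML-V)$;
- for each rule, with $J=\{j_1,\dots,j_2\}$, its pattern with shifts in $(j_1L-L/2,\ j_2L+L/2)$.

*The polygons.* For a pattern with shift interval $(s_1,s_2)$, its *valley* is the portion $-s_2<X<NL-s_1$ of the slab carrying that pattern. In each of the three cases the valley contains all the pattern's regions. At horizontal shift $s$, the image occupies $-s\le X\le NL-s$ in pattern coordinates. This interval lies within the valley exactly when $s\in(s_1,s_2)$.

A *wall* is a closed rectangle of width $NL$ extending from $Y=-V-3$ to $Y=V+1$. Place the valleys side by side, with a wall between consecutive valleys and a wall at each end. Let the result be the red polygon $P$, positioned over $0\le X\le E$. Put
$$Q=[0,E]\times[-V-3,0],\qquad T=[NL-E,0]\times[0,1],$$
and let $Q$ be blue.

The polygon $P$ is simple, because the regions are disjoint from each other and from the walls, and no notch reaches the bottom of the slab. It has $O(1)$ vertices, and its edges have the stated directions. The instance has $O(|\omega|+\log R+1)$ bits. A final uniform scaling makes its coordinates integers and preserves this bound.

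Within $W$, a blue model with vertical shift $a$ is the set $y\le a$. For a red model there are two possibilities. If the horizontal extent of $W$ meets that of a wall, then the wall covers a whole vertical side of $W$, since the two have equal width. Otherwise $W$ shows one listed pattern at a shift in its interval. Every listed pattern and shift occurs in this way, for every $a\in[0,1]$.

We prove two claims.

*Claim A. No red model agrees with a small legal sequence.*

The Misses in columns $0$ and $N$ lie on the vertical sides of $W$, so they exclude every view that meets a wall.

Consecutive Misses are at horizontal distance at most $L+2B<L+2V$, and the extreme ones have abscissae $0$ and $NL$. So every permitted shift of the first pattern covers a Miss.

The first Hit has abscissa at most $L+B$, consecutive Hits are less than $L+2V$ apart, and the last has abscissa greater than $ML-V$. So every permitted shift of the second pattern has a Hit in the interior of its region.

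The rule patterns are excluded by Lemma 2.6(a). This proves Claim A.

*Claim B. In a correct tree, the path of every blue model has length at least $h$. If its length is $h$, it is legal.*

Fix the path of a blue model with vertical shift $a$, and compare it with red models having the same vertical shift.

The abscissae of its Misses form a finite subset of $[0,NL]$. By the first pattern, this set meets $[s,s+L+2V]$ for every $s\in(-L-2V,NL)$. So it contains $0$ and $NL$, and its gaps are at most $L+2V$. Since $(N-1)(L+2V)<NL$, there are at least $N+1$ Misses.

By the second pattern, the abscissae of its Hits meet $(s,s+L+2V)$ for every $s\in(0,ML-V)$. Starting from $0$, they must therefore advance in steps of at most $L+2V$ until they reach or pass $ML-V$. Since $(M-1)(L+2V)<ML-V$, there are at least $M$ Hits. So the path has length at least $h$.

Suppose equality holds. Number the Misses $0,\dots,N$ and the Hits $1,\dots,M$ from left to right. Applying the gap bounds from both ends shows that each probe numbered $i$ has abscissa within $2VN=L/100$ of $iL$. Thus the path is full, with $|x|\le L/100$ and $|y|\le V$. If a rule failed, Lemma 2.6(b) would give a red model following the path. This proves Claim B.

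By Claim A, a small solution gives a correct tree of height $h$, with leaves labeled as in the proof of Theorem 2.3. By Claim B, a correct tree of height at most $h$ gives a solution. Lemma 2.5 completes the reduction. □

The construction also gives quantitative lower bounds that need no complexity assumption.

**Theorem 3.2** *There are constants $c>0$ and $n_1$ such that the following hold in the cropped case, with two templates having at most $n_1$ vertices and with $h$ in binary.*

*(a) No algorithm, even a nondeterministic one, decides whether $h^*\le h$ in time $O(2^{2^{c\ell}})$.*

*(b) There are arbitrarily large instances with $h^*<\infty$ in which every minimum height tree has two probes whose abscissae differ by a rational number with a reduced denominator of at least $2^{2^{c\ell}}$ bits.*

*(c) There are arbitrarily large instances with $h^*<\infty$ in which every set of fewer than $2^{2^{c\ell}}$ models can be classified by a tree of height less than $h^*$.*

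**Proof.** In each part we fix a machine, take an input of length $\nu$, and use $R=2^{\nu+O(1)}$. The resulting instance has $\ell=O(\nu)$.

(a) By the nondeterministic time hierarchy theorem [15], some language lies in $\mathrm{NTIME}(2^{2^\nu})$ but not in $\mathrm{NTIME}(2^{2^{\nu/2}})$. For small enough $c$, the reduction followed by the supposed algorithm would place it in the smaller class.

(b) Use a deterministic machine that writes $2^{2^\nu}$ consecutive nonblank symbols, erases its tape and accepts. By Claims A and B, $h^*=h$ and every minimum height tree is a solution.

The proof of Lemma 2.5(b) extracts an accepting computation from the tree. Each interior point of the chain has the form (3). So two probes have abscissae that differ, up to an integer, by the code of a word whose last nonblank symbol is at a position $k\ge2^{2^\nu-1}$.

The reduced denominator of this code divides $b^k$ but not $b^{k-1}$. Some prime therefore divides it at least $k$ times, so it is at least $2^k$. The final scaling removes only $O(\nu)$ bits.

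(c) Use a machine that never accepts, so that $h^*>h$.

To see that $h^*$ is finite, probe at heights $2$ and $-1$ at every abscissa in $[0,NL]$ that is a multiple of $L/4$. A blue model misses all the upper probes and hits all the lower ones. A red view either has a wall on a side of $W$, or meets a tooth or notch whose region has width greater than $L/2$. In each case one of these answers changes.

Now take any set of fewer than $2^R$ models. In the strategy of Lemma 2.5(a), the level $a$ selects one of the $2^R$ moves to be checked, and this selection does not depend on the configurations used. Some move is selected by no blue model in our set.

Run the strategy with the sequence
$$c_{\rm in},\dots,c_{\rm in},\ c_{\rm acc},\dots,c_{\rm acc},$$
placing its only change at that move. If the search selects that move, stop and answer red. Every other move is idle, so every other level path is small and legal, and by Claim A no red model follows it. All blue models in our set follow such paths. The set is therefore classified with at most $h<h^*$ probes. □

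## 4 Conclusions

Deciding whether $h$ point probes suffice for classification is NP-complete for a list of polygons in fixed position [2]. Under an unknown translation from a rectangle, with $h$ in binary, we have shown that it is NEXPTIME-complete when the object is fully visible and 2-NEXPTIME-complete when the image may crop it. The last result needs only two polygons of bounded size.

Our reductions rely on exact real probes, on parallel edges, and on a budget with no probe to spare. This leaves several questions:

- What is the complexity of approximating $h^*$ within a factor $1+\epsilon$, or within a constant factor?
- Does the problem become easier for convex templates, or when no two template edges are parallel?
- What is its exact complexity under rigid motions, where Lemma 2.1 no longer applies?
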